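# Two Points per Cluster: A Short Proof of the Corrected Sampling Bound for Weighted Kernel k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Monteleoni (2017) state that an $\alpha$-approximation algorithm for weighted kernel $k$-means, run on a uniform sample, gives a $4(\alpha+\beta)$-approximation for the whole input up to an additive error $\epsilon$. We show that the statement is false as printed and needs three corrections. We then prove the corrected theorem, with the same factor and for all values of the parameters. The proof describes each cluster by two sample points and an offset, bounds one expectation, and applies Markov's inequality once. It also improves the dependence of the sample size on $1/\epsilon$ from quadratic to nearly linear.

## 1 Introduction

Minimizing the normalized cut of a graph can be cast as a weighted kernel $k$-means problem [Dhillon *et al.*, 2004]. Mohan and Monteleoni [2017] use this to speed up spectral clustering: they cluster $s$ of the $n$ points, drawn uniformly without replacement, and keep the resulting centers $C^*$. Write $\mathbb W$ for the clustering cost, which they also denote by $NCut$, and put

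$$s_0(\Lambda,D)=\Lambda\Big(1+\frac1n\Big)\Big/\Big(\frac{2\beta^2\epsilon^2}{D^2\alpha^2}+\frac{\Lambda}{n}\Big),\qquad \Delta_0=\max_{u,v}w_uw_v\|\phi(u)-\phi(v)\|^2 .$$

Their main theorem asserts that if $s\ge s_0(\ln(1/\delta),\Delta_0)$, then with probability at least $1-\delta$,

$$\mathbb W(V,C^*)\le4(\alpha+\beta)\,\mathbb W(V,C_{opt})+\epsilon. \tag{1}$$

Their analysis follows [Czumaj and Sohler, 2007]. It uses one tail bound for the optimal centers, a second for "bad" sets of centers, and a case distinction on the optimal cost. It covers only centers that are sample points, although kernel $k$-means returns centroids. Centroids can be treated by sample compression, replacing each by an average of sample points whose number grows with the accuracy [Ben-David, 2007]. They can also be treated by symmetrization and contraction of Rademacher averages [Biau *et al.*, 2008]. These two methods give a leading factor better than $4\alpha$, but their sample sizes are at least quadratic in $1/\epsilon$. Purely multiplicative guarantees are known under assumptions such as balanced clusters [Huang *et al.*, 2023; Carmel and Krauthgamer, 2026].

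This paper makes the following contributions:

- We disprove (1) as printed. The cost must be divided by $n$, the sample size must grow with $k$, and the diameter must carry one weight instead of two.
- We prove the corrected theorem below with a single moment bound. The proof needs no classification into good and bad centers, no cases on the optimal cost, no Serfling inequality, and no empirical process theory.
- For $\alpha\ge3/2$, we give a still shorter proof whose additive error has the optimal order $k\Delta/s$.

**Theorem 1.** *Let $0<\delta<1$, $\alpha\ge1$, $0<\beta<1$, $\epsilon>0$ and $k\le s\le n$. Let $C^*$ be the centers returned by an $\alpha$-approximation algorithm for weighted kernel $k$-means on $s$ points drawn from $V$ uniformly without replacement. Put*

$$\Delta=\max_{u,v}w_u\|\phi(u)-\phi(v)\|^2,\qquad L=\ln(1/\delta)+3k\ln(6s).$$

*If either $s\ge s_0(16L,\Delta)$ or $s\ge 8\alpha^2\Delta L/(\beta\epsilon)$, then with probability at least $1-\delta$,*

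$$\frac{\mathbb W(V,C^*)}{n}\le4(\alpha+\beta)\frac{\mathbb W(V,C_{opt})}{n}+\epsilon .$$

The first condition is the printed formula with corrected arguments, and it keeps the gain from sampling without replacement. We do not claim that the constant 16 is necessary. The second condition is independent of $n$, and is linear in $k$ and $\Delta/\epsilon$ up to a logarithm. When all weights are at least 1, as the degrees of an unweighted graph are, $\Delta\le\Delta_0$ and the printed diameter may be kept.

We borrow the idea of counting descriptions made of sample points from [Littlestone and Warmuth, 1986; Czumaj and Sohler, 2007; Ben-David, 2007]. Our observation is that two points per cluster suffice at every accuracy, provided the distance from their midpoint to the centroid is recorded as an offset. This costs exactly the factor 4 that the theorem allows.

## 2 Preliminaries

### 2.1 Weighted Kernel k-means

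Each of the $n$ points $v\in V$ has a weight $w_v>0$ and an image $\phi(v)$ in a Hilbert space. For a function $f$ on $V$, write $f(U)=\sum_{v\in U}f(v)$ and $\bar f=f(V)/n$. For a set of centers $C$, define

$$f_C(v)=w_v\min_{c\in C}\|\phi(v)-c\|^2,\qquad \mathbb W(U,C)=f_C(U).$$

A cluster $U$ has centroid $c=\sum_{v\in U}w_v\phi(v)/w(U)$ and cost $Q(U)=\sum_{v\in U}w_v\|\phi(v)-c\|^2$. Expanding the square gives, for every $p$,

$$\sum_{v\in U}w_v\|\phi(v)-p\|^2=Q(U)+w(U)\|p-c\|^2. \tag{2}$$

The cost of a partition is the sum of the costs of its clusters. Let $C_{opt}$ be the centroids of a cheapest partition of $V$ into $k$ clusters, and let $f_{opt}=f_{C_{opt}}$. By convexity,

$$w_v\|\phi(v)-p\|^2\le\Delta\quad\text{for all $v\in V$ and all $p$ in the convex hull of $\phi(V)$.} \tag{3}$$

We assume $\Delta>0$, since otherwise all costs vanish.

**Definition 1.** *An $\alpha$-approximation algorithm partitions its input $S$ into $k$ nonempty clusters $S_1,\dots,S_k$, at a cost of at most $\alpha$ times the minimum, and returns their centroids $C^*$.*

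In particular, by (2),

$$\mathbb W(S,C^*)\le\sum_jQ(S_j)\le\alpha f_{opt}(S). \tag{4}$$

### 2.2 Relation to Normalized Cuts

For a graph with affinity matrix $A$ and degree matrix $D$, the normalized cut of a partition is $\sum_j links(V_j,V\setminus V_j)/links(V_j,V)$, where $links(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$. Take the degrees as weights and use the kernel

$$K=\sigma D^{-1}+D^{-1}AD^{-1},\qquad \sigma=k/(n-k),$$

which is assumed positive semidefinite so that $\phi$ exists. For a graph without loops, the cost of a partition into $k$ clusters is then its normalized cut [Dhillon *et al.*, 2004]. In the notation of Mohan and Monteleoni, $NCut(G,C)$ means $\mathbb W(V,C)$.

## 3 Why the Printed Sample Size Is Insufficient

**Lemma 1.** *Statement (1) fails for a graph with unit weights, even if $\epsilon$ is replaced by $\epsilon n$.*

*Proof.* Let $G$ be a perfect matching on $n=2k$ vertices, with $k\ge3$. Then $K=I+A$, so $\phi$ sends both ends of the $i$th edge to the basis vector $e_i$. Thus $\Delta_0=2$ and the optimal cost is 0. Take $\alpha=1$, $\beta=1/2$, $\delta=1/5$ and $\epsilon=1/200$. The printed threshold is bounded independently of $k$, so $s=k$ meets it for large $k$. Each sampled vertex then forms its own cluster.

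Let $X$ count the edges with both ends sampled. Since $s=k$, exactly $X$ edges have neither end sampled, so $\mathbb W(V,C^*)=4X$. We have $X\le k/2$ and $E[X]=k(k-1)/(4k-2)\ge k/5$. Hence $X\ge k/10$ with probability at least $1/4>\delta$, and in that case $\mathbb W(V,C^*)\ge n/5$. □

The normalized cut itself is also large in this example. However the sample clustering is extended to $V$, at least $2X$ clusters have a cut edge. By Cauchy–Schwarz, the normalized cut is then at least $(2X)^2/n\ge n/100$.

**Lemma 2.** *For all $s\ge k\ge2$, there is an input with unit weights, $n=4s$, $\Delta=2$ and optimal cost 0 on which every approximation algorithm gives, with probability at least $1/2$,*

$$\frac{\mathbb W(V,C^*)}n\ge\frac{(k-1)\Delta}{8s}.$$

*Proof.* Put one point at each of $e_1,\dots,e_{k-1}$ and all other points at $e_k$. By (4), the clustering of the sample has cost 0, so every center is a sampled location. The expected number of isolated points sampled is $(k-1)/4$. By Markov's inequality, at least half of them are missed with probability at least $1/2$. Each missed point costs 2. □

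Lemma 2 explains all three corrections.

1. The total error is at least $k-1$ however large $s$ is, so the cost must be normalized.
2. Even after normalization, $s$ must be at least of order $k\Delta/\epsilon$.
3. Multiplying all weights and $\epsilon$ by $\tau$ leaves the truth of the conclusion unchanged, but multiplies $\Delta_0/\epsilon$ by $\tau$. Letting $\tau\to0$ shows that Theorem 1 would be false with $\Delta_0$ in place of $\Delta$.

In the published proof, the dependence on $k$ is lost at the end of Lemma 5, where a factor $s^k$ is dropped in solving for $s$.

## 4 The Sampling Framework

We draw $u_1,\dots,u_s$ from $V$ uniformly without replacement, run the algorithm on $S=\{u_1,\dots,u_s\}$, and assign each point of $V$ to its nearest center in $C^*$. The following description of the output is used only in the analysis.

**Definition 2.** *Let $w_*=\max_vw_v$. A* code *is a list of $k$ triples $(a_j,b_j,\ell_j)\in\{1,\dots,s\}^3$. Together with the sample, it defines the function*

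$$g(v)=w_v\min_j\big(2\|\phi(v)-p_j\|^2+r_j\big),\qquad p_j=\frac{\phi(u_{a_j})+\phi(u_{b_j})}2,\qquad r_j=\frac{(\ell_j-1)\Delta}{s\,w_*}.$$

There are $s^{3k}$ codes. The function $g$ of a code depends on at most $2k$ draws, and $0\le g\le3\Delta$ by (3).

## 5 Analysis

### 5.1 Proof of Theorem 1

The first lemma is deterministic. Its opening step is the two-point case of the variance computation in [Inaba *et al.*, 1994].

**Lemma 3.** *For every sample, some code satisfies $f_{C^*}\le g+\Delta/s$ on $V$ and $g(S)\le4\alpha f_{opt}(S)$.*

*Proof.* Let $c_j$ be the centroid of $S_j$. Pick two points of $S_j$ independently, with probabilities proportional to the weights. The expected squared distance from their midpoint to $c_j$ is $Q(S_j)/(2w(S_j))$. So some midpoint $p_j$ satisfies

$$2\|p_j-c_j\|^2\le\frac{Q(S_j)}{w(S_j)}\le\frac{\Delta}{w_*},$$

where the last step is (2) with $p$ the image of a point of weight $w_*$. We can therefore choose $\ell_j$ so that

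$$r_j\le2\|p_j-c_j\|^2\le r_j+\frac{\Delta}{s\,w_*}.$$

The first claim follows from $\|\phi(v)-c_j\|^2\le2\|\phi(v)-p_j\|^2+2\|p_j-c_j\|^2$. For the second, (2) gives

$$g(S_j)\le2Q(S_j)+4w(S_j)\|p_j-c_j\|^2\le4Q(S_j).$$

Sum over $j$ and use (4). □

The second lemma is a Chernoff-type moment bound for sampling without replacement, in the manner of [Hoeffding, 1963]. It uses Maclaurin's inequality [Hardy *et al.*, 1952, Theorem 52]: if $r$ entries are drawn uniformly without replacement from a list of nonnegative numbers with mean $\mu$, their expected product is at most $\mu^r$. Set

$$B=4\alpha\Delta,\qquad q=1+\frac\beta\alpha,\qquad\lambda=\frac{1-1/q}{B}.$$

Then $1<q<2$, and $1/\lambda=4\alpha(\alpha+\beta)\Delta/\beta$ lies between $8\Delta$ and $8\alpha^2\Delta/\beta$.

**Lemma 4.** *Let $g,h:V\to[0,B]$ be determined by the draws at $t$ fixed positions, and let*

$$Z(g,h)=q^{(h(S)-g(S))/B}\;e^{\lambda s(\bar g-q\bar h)}.$$

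*Then $E[Z(g,h)]\le11^t$.*

*Proof.* Condition on those $t$ draws, and put $z(v)=q^{(h(v)-g(v))/B}\in[\frac12,2]$. The inequality

$$q^{x-y}\le1-(1-1/q)(y-qx)$$

holds at the four corners of $[0,1]^2$, and hence on the whole square by convexity. Averaging over $V$ gives $\bar z\le1-\lambda(\bar g-q\bar h)\le e^{-\lambda(\bar g-q\bar h)}$.

The remaining $s-t$ draws, if any, come from $n-t$ points on which $z$ has mean at most $n\bar z/(n-t)$. By Maclaurin's inequality, the conditional expectation of $\prod_{v\in S}z(v)$ is at most

$$2^t\Big(\frac{n\bar z}{n-t}\Big)^{s-t}\le(2e)^t\,\bar z^{\,s-t}\le(4e)^t\,\bar z^{\,s}\le11^te^{-\lambda s(\bar g-q\bar h)}.$$

This product is the first factor of $Z(g,h)$, and the second factor is fixed by the conditioning. □

*Proof of Theorem 1.* Take $h=4\alpha f_{opt}$. By Lemma 4, the sum of $Z(g,h)$ over all codes has expectation at most $s^{3k}11^{2k}\le(5s)^{3k}$. By Markov's inequality, the sum is at most $(5s)^{3k}/\delta$ with probability at least $1-\delta$. The code from Lemma 3 has $g(S)\le h(S)$, so on this event $e^{\lambda s(\bar g-q\bar h)}\le(5s)^{3k}/\delta$. Therefore

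$$\bar f_{C^*}\le\bar g+\frac\Delta s\le q\bar h+\frac{\ln\big((5s)^{3k}/\delta\big)+\frac18}{\lambda s}\le4(\alpha+\beta)\bar f_{opt}+\frac{8\alpha^2\Delta L}{\beta s}. \tag{5}$$

This proves the theorem when $s\ge8\alpha^2\Delta L/(\beta\epsilon)$.

For the other condition, note that (3) and (4) always give

$$\bar f_{C^*}\le\alpha\bar f_{opt}+\frac{\Delta(n-s)}n. \tag{6}$$

The condition $s\ge s_0(16L,\Delta)$ rearranges to

$$\epsilon^2\ge\frac{8\alpha^2\Delta L}{\beta^2s}\cdot\frac{\Delta(n+1-s)}n .$$

So $\epsilon$ is at least the smaller of the additive terms in (5) and (6). □

**Remark.** The proof also covers an algorithm that returns $k$ sample points and is $\alpha$-approximate among such solutions. Take $a_j=b_j$ and $\ell_j=1$, so that $g=2f_{C^*}$. By (2), moving each centroid to the nearest point of its cluster at most doubles the cost. Hence $g(S)\le4\alpha f_{opt}(S)$ again, and (6) holds with $2\alpha$ in place of $\alpha$.

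### 5.2 Dispensing with Codes When $\alpha\ge3/2$

For these values of $\alpha$, Definition 2 and Lemma 3 are not needed. It is enough to track the $k$ distances from the optimal centers to $C^*$. This device appears in [Huang *et al.*, 2023, Lemma 3.4] for balanced clusters. We need no balance assumption.

**Theorem 2.** *For every $\alpha\ge1$, Theorem 1 holds with $L=\ln(2^k/\delta)$ and with the factor $2\alpha+3+4\beta$ in place of $4(\alpha+\beta)$. For $\alpha\ge3/2$, this factor is at most $4(\alpha+\beta)$.*

*Proof.* Let $V_1,\dots,V_k$ be the optimal clusters, with centroids $o_1,\dots,o_k$, and take $h=2(1+\alpha)f_{opt}\le B$. For $\theta$ in the box $\prod_i[0,\,4\Delta/\max_{v\in V_i}w_v]$, define $g_\theta(v)=w_v\theta_i$ for $v\in V_i$. The function $\theta\mapsto Z(g_\theta,h)$ is convex, so it is at most the sum of its values at the $2^k$ corners. By Lemma 4 with $t=0$ and Markov's inequality, that sum is at most $e^L$ with probability at least $1-\delta$.

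Now take $\theta_i=\min_{c\in C^*}\|o_i-c\|^2$. The triangle inequality gives $g_\theta\le2f_{opt}+2f_{C^*}$. Hence $\theta$ lies in the box by (3), and $g_\theta(S)\le h(S)$ by (4). Assigning all of $V_i$ to the center nearest $o_i$ and using (2), we obtain

$$\bar f_{C^*}\le\bar f_{opt}+\bar g_\theta\le\bar f_{opt}+q\bar h+\frac L{\lambda s}\le(2\alpha+3+4\beta)\bar f_{opt}+\frac{8\alpha^2\Delta L}{\beta s}.$$

Both conditions on $s$ now suffice as before. □

## 6 Conclusion

The guarantee stated by Mohan and Monteleoni is false as printed. After three necessary corrections, and with an absolute constant in the sample size, it follows from a two-point description of each cluster and one moment bound. For fixed $\alpha$, $\beta$ and $\delta<1/2$, and for $k\ge2$, Lemma 2 shows that the additive error in (5) is optimal up to a factor $\ln s$. For $\alpha\ge3/2$, Theorem 2 removes that factor.
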